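# The Exact Order of the Reflected Random Walk on Convex Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected diffusion models noise their data with a reflected Brownian motion. Fishman et al. (2023) simulate this process with Gaussian steps that bounce off the constraints like a billiard ball. Most of their domains are polytopes, but the convergence theory they invoke does not cover corners. We determine the accuracy of this scheme on every convex polytope, in every dimension. It is exact if and only if each dihedral angle has the form $\pi/j$ with $j\in\mathbb N$. Otherwise, its Kullback–Leibler error after $N$ steps is of order $N^{-\sigma}$, with matching upper and lower bounds, where
$$\sigma=\min\{1+\pi/\theta_\star,\ \nu_\star+3/2\}>2 .$$
Here $\theta_\star$ is the largest dihedral angle not of that form, and $\nu_\star$ is a spectral exponent of the faces of codimension three. If the two terms are equal, the bounds match up to a factor $N^{o(1)}$. Faces of higher codimension never affect the exponent. We evaluate $\sigma$ for simplices and for a polytope from protein modelling.

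## 1 Introduction

A diffusion model learns to reverse a stochastic process that turns data into noise (Song et al., 2021). When the data satisfy inequality constraints, the reflected Brownian motion is a natural choice of noise (Fishman et al., 2023; Lou & Ermon, 2023). Its transition law is rarely explicit, so training samples come from a discretisation. In the *reflected random walk* of Fishman et al. (2023, Algorithms 2 and 3), one draws a Gaussian displacement and follows it for its whole length, reflecting the direction at each constraint.

However, the accuracy of this walk on polytopes appears to be unknown. A single flat wall causes no error, by the reflection principle. The entire error therefore comes from the places where walls meet, which are absent from the theory for smooth domains. This suggests a question: *which corners does the walk get wrong, and at what cost?*

In this work, we answer the question for all convex polytopes. We (i) find the exact convergence exponent in operator norm and in Kullback–Leibler divergence, (ii) show that only faces of codimension two and three enter it, and (iii) prove that the weak order always exceeds one. The exponent depends discontinuously on the geometry. For instance, on the simplex $\{x_i>0,\ \sum_i x_i<1\}$ the walk is exact in dimensions two and four, whereas its Kullback–Leibler error in dimension three decays like $N^{-4.288\ldots}$.

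## 2 Background

**Reflected Brownian motion.** Let $\mathcal M\subset\mathbb R^d$, $d\ge2$, be a bounded open convex polytope, and let $L=-\Delta$ be its Neumann Laplacian. The reflected Brownian motion has transition operators $Q_t=e^{-tL/2}$. For each $t>0$, the kernel of $Q_t$ is bounded above and below by positive constants (Bass & Hsu, 1991). We write $\|\cdot\|$ for the $L^2$ norm and the associated operator norm.

**Reflected random walk.** Let $\mathrm{Step}(x,w)$ be the endpoint of the billiard path of length $|w|$ that leaves $x$ in the direction of $w$. It is defined for almost every $(x,w)$. The walk with step size $\gamma$ has transition operator
$$P_\gamma f(x)=\mathbb E f(\mathrm{Step}(x,\sqrt\gamma Z)),\qquad Z\sim \mathrm N(0,\mathrm{Id}).$$
This operator is self-adjoint, so an initial density $p_0$ becomes $P_\gamma^Np_0$ after $N$ steps.

**Exponents of a face.** Near a relative interior point of a face $F$ of codimension $n$, the polytope coincides with $C_F\times\mathbb R^{d-n}$, where $C_F\subset\mathbb R^n$ is a pointed cone. For $n\ge2$, we call $\nu\ge0$ an *exponent* of $F$ if $\nu(\nu+n-2)$ is a Neumann eigenvalue of $C_F\cap\mathbb S^{n-1}$. Equivalently, $C_F$ carries a nonzero Neumann harmonic function that is homogeneous of degree $\nu$. Let $\nu_F$ be the least non-integer exponent, with $\min\emptyset=\infty$. A face of codimension two with dihedral angle $\theta$ has exponents $j\pi/\theta$, $j\ge0$. We call $\theta$ *diffractive* if $\pi/\theta\notin\mathbb N$.

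## 3 Accuracy of the Reflected Random Walk

### 3.1 The exact rate

If $\mathcal M$ has a diffractive angle, let $\theta_\star$ be the largest one and set
$$\alpha=\pi/\theta_\star,\qquad \nu_\star=\min_{\operatorname{codim}F=3}\nu_F,\qquad \sigma=\min\{\alpha+1,\ \nu_\star+3/2\}.$$
We say that there is a *tie* if $\alpha+1=\nu_\star+3/2$.

**Theorem 3.1.** *If $\mathcal M$ has no diffractive angle, then $P_\gamma=Q_\gamma$ for all $\gamma>0$. If it has one and there is no tie, the following hold.*

*(a) There is $C=C(\mathcal M)$ such that for all $\gamma>0$ and $N\ge1$,*
$$\|P_\gamma^N-Q_{N\gamma}\|\le CN^{-\sigma/2}.$$

*(b) For each $T>0$ there is $c>0$ such that for all large $N$,*
$$\|P_{T/N}^N-Q_T\|\ge cN^{-\sigma/2}.$$

*(c) For each $T>0$ and $B\ge2$ there are $c,C>0$ such that for all large $N$,*
$$cN^{-\sigma}\le\sup_{p_0\le B/|\mathcal M|}\mathrm{KL}\big(P_{T/N}^Np_0\,\big|\,Q_Tp_0\big)\le CN^{-\sigma},$$
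*where the supremum is over probability densities.*

*In a tie, the same statements hold with the upper bounds in (a) and (c) multiplied by $\sqrt{\log(eN)}$ and $\log(eN)$ respectively, and the lower bounds multiplied by $e^{-C\sqrt{\log N}}$.*

The first assertion is the classical method of images. A polytope without diffractive angles is a fundamental domain for the group generated by the reflections in its facets (Coxeter, 1934). Both $P_\gamma f$ and $Q_\gamma f$ are then the Gaussian convolution of the invariant extension of $f$. Part (b) shows that the walk is exact on no other convex polytope.

The upper bounds are proved in Appendix D and the lower bounds in Appendix E. The idea is to expand $P_\gamma$ in powers of the generator of the billiard flow. This expansion agrees with that of $Q_\gamma$ for as long as the Neumann eigenfunctions have square-integrable derivatives. The number $\sigma$ is the fractional order at which their regularity runs out.

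### 3.2 Computing the exponent

Eigenvalues of spherical polygons are rarely explicit. The next result, proved in Appendix B, often makes them unnecessary.

**Proposition 3.2.** *Every face $F$ of codimension at least two satisfies $\nu_F>\lfloor\alpha\rfloor$. Hence $\sigma>\lfloor\alpha\rfloor+1\ge2$. If $d=2$ or $\alpha-\lfloor\alpha\rfloor\le1/2$, then there is no tie and $\sigma=1+\pi/\theta_\star$. This holds in particular if some dihedral angle is at least $2\pi/3$.*

A face of codimension $n$ enters our estimates through $\nu_F+n/2$. For $n\ge4$ this exceeds $\alpha+1$, which is why such faces do not appear in $\sigma$.

### 3.3 Bias of the training loss

Averages of smooth functions converge faster than the density does. Let $\mathcal D=\bigcap_j\operatorname{Dom}L^j$, which contains $C_c^\infty(\mathcal M)$.

**Proposition 3.3.** *Assume that $\mathcal M$ has a diffractive angle, and let $p_0,g\in\mathcal D$. There is $C$ such that for all $\gamma\le1$ and $N\ge1$,*
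$$\Big|\int_{\mathcal M} g\,(P_\gamma^Np_0-Q_{N\gamma}p_0)\Big|\le C\gamma^{\sigma-1},$$
*with an extra factor $\log(e/\gamma)$ in a tie.*

The weak order is thus greater than one on every convex polytope, uniformly in time. For a smooth score model $s$ that vanishes near the boundary, the choice $g=\frac12|s|^2+\operatorname{div}s$ bounds the bias of the implicit score matching loss. The proof is in Appendix D.

## 4 Related Work

**Discretisations of reflected processes.** On smooth domains, Bossy et al. (2004) proved weak order one for the symmetrised Euler scheme, and Leimkuhler et al. (2023) gave schemes of orders one and two. On convex polyhedra, the projected Euler scheme has strong order $1/2$ up to a logarithm (Pettersson, 1995). These works allow variable coefficients, which we do not. Bras & Kohatsu-Higa (2021) simulate the reflected Brownian motion in a planar wedge by repeatedly inscribing wedges of angle $\pi/j$. Lou & Ermon (2023) use the method of images on the hypercube. We know of no earlier rate for the reflected random walk on general polytopes.

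**Analysis near corners.** The role of corner exponents in elliptic regularity is classical (Grisvard, 1985; Dauge, 1988), as is the absence of diffraction at angles $\pi/j$ (see Cheeger & Taylor, 1982). Maz'ya (2009) showed that positive exponents of convex cones are at least one. Andrews et al. (2020) showed that a Neumann harmonic function on a polyhedral cone that is homogeneous of degree two and has bounded Hessian is quadratic. Edelen & Li (2026) obtained the threshold two for non-obtuse cones. Proposition 3.2 is therefore known when $\lfloor\alpha\rfloor\le2$. Appendix B follows the same strategy of induction over tangent cones, for derivatives of any order.

**Comparison with Ludewig (2017) and Eberle & Lörler (2024).** Ludewig proved that piecewise billiard paths approximate the heat semigroup on manifolds with smooth boundary. His result gives strong convergence, without a rate. Eberle and Lörler treat randomised billiards as second-order lifts of the reflected Brownian motion, and use Reilly's formula to bound their relaxation times. Lemma C.2 rests on the same second-order structure. The exact rate needs the identities of higher order as well.

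## 5 Examples

**Hypercubes and simplices.** The walk is exact on the hypercube. The simplex $\{x\in\mathbb R^d:x_i>0,\ \sum_ix_i<1\}$ has dihedral angles $\pi/2$ and $\arccos(d^{-1/2})$. Theorem 3.1 and Proposition 3.2 give the following values.

| $d$ | $2$ | $3$ | $4$ | $10$ | $\ge11$ |
|---|---|---|---|---|---|
| $\sigma$ | exact | $4.288\ldots$ | exact | in $(3.5,\,3.516)$ | $1+\pi/\arccos(d^{-1/2})$ |

**Closed chains.** Fishman et al. (2023) model cyclic peptides through the diagonal lengths of a closed chain. For six unit links, these lengths fill the polytope
$$a<2,\quad c<2,\quad |a-b|<1<a+b,\quad |b-c|<1<b+c .$$
Distinct unit normals have inner product at most $1/\sqrt2$, so no dihedral angle exceeds $3\pi/4$. This angle occurs along the edge $a=2$, $b=1$. The Kullback–Leibler error is therefore of exact order $N^{-7/3}$, and the weak error is $O(N^{-4/3})$.

**A vertex that sets the rate.** Consider the pyramid $\{|x_1|<Rx_2,\ |x_3|<\epsilon x_2,\ x_2<1\}$. Its base angles are acute and its other dihedral angles lie in $(\pi/2,\pi/2+\arctan\epsilon)$. Thus $1+\alpha$ is close to $3$ for small $\epsilon$.

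As $R\to\infty$, the spherical section at the apex increases to a lune, and the Rayleigh quotient of the mean-zero function $x_1$ tends to $2$. The first positive exponent is therefore at most $1+o(1)$. It exceeds $1$ by Lemma B.1(a), since no nonzero linear function satisfies the Neumann condition on a pointed cone. Hence $\sigma\to5/2$, and the term $\nu_\star+3/2$ cannot be dropped.

## 6 Discussion

The convergence exponent of the reflected random walk on a convex polytope is fixed by the faces of codimension two and three. Since linear maps change angles, the choice of coordinates changes the order of the method. Every simplex, for instance, is affinely equivalent to $\{0<x_1<\dots<x_d<1\}$, on which the walk is exact.

Our results concern the forward process with equal steps, and our constants depend on the polytope. We do not treat the drift of the backward process, and we do not prove that the weak order in Proposition 3.3 is sharp.

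---

# Supplementary material

Appendix A justifies integration by parts near corners. Appendix B measures the regularity of eigenfunctions, and Appendix C turns it into estimates for one step. Appendices D and E prove the upper and lower bounds.

We assume throughout that $\mathcal M$ has a diffractive angle. Convexity gives $\alpha>1$. Set
$$\ell=\lfloor\alpha\rfloor,\qquad k=\ell+1\ge2,\qquad\beta=\alpha-\ell\in(0,1),\qquad\tau=\sigma-k\le\beta .$$
With $\iota=1$ in a tie and $\iota=0$ otherwise, define
$$\kappa(s)=s^\tau\big(1+\log^+(1/s)\big)^{\iota/2},\qquad \varepsilon(s)=s^k\kappa(s).$$
Let $(u_i)_{i\ge1}$ be an orthonormal basis of the mean-zero subspace $L_0^2$, with $Lu_i=\lambda_iu_i$ and $0<\lambda_1\le\lambda_2\le\cdots$. Let $\mathcal V_\Lambda=\operatorname{span}\{u_i:\lambda_i\le\Lambda^2\}$ and $\mathcal V=\bigcup_\Lambda\mathcal V_\Lambda$. We write $\|\cdot\|_A$ for the $L^2$ norm over $A$. The symbol $\lesssim$ hides constants that depend only on $\mathcal M$.

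## A Integration by parts

Let $\Omega$ be $\mathcal M$ or a convex polyhedral cone. Let $\Sigma$ be the union of its faces of codimension at least two, and put
$$\delta=\operatorname{dist}(\cdot,\Sigma),\qquad\chi_h=\min\{1,(\delta/h-1)^+\}.$$
Locally, $\{\delta<2h\}$ has volume $O(h^2)$. Hence $\nabla\chi_h$ stays locally bounded in $L^2$ as $h\to0$. For a tensor field $w\in H^1$ with bounded support, it follows that
$$\chi_h\min\{1,R/|w|\}\,w\rightharpoonup w\quad\text{in }H^1\text{, as }h\to0\text{ and then }R\to\infty. \tag{1}$$

We call a function *even* if it is smooth on $\overline\Omega\setminus\Sigma$ and its even reflection across each open facet is smooth. Neumann eigenfunctions and Neumann harmonic functions are even.

**Lemma A.1.** *Let $u,u'$ be even, $w=\nabla^ju$ and $w'=\nabla^ju'$. Let $\eta$ be Lipschitz with bounded support. Assume either that $\eta$ vanishes near $\Sigma$, or that $w,w'\in H^1$ and $\Delta w\in L^2$ near the support of $\eta$. Then*
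$$\int_\Omega\nabla w\cdot\nabla(\eta w')=-\int_\Omega\eta\,\Delta w\cdot w'.$$

*Proof.* The vector field $\sum_Iw'_I\nabla w_I$ is equivariant under reflection in a facet, so it is tangent to that facet. The divergence theorem gives the first case. The second follows from the first and (1). ∎

## B Regularity near the corners

For a face $F$ of codimension $n\ge0$, let $\Gamma_F=C_F\times\mathbb R^{d+1-n}$, with coordinates $(y,z)$. These are the tangent cones of $\mathcal M\times\mathbb R$. Near a point with $y\ne0$, the cone $\Gamma_F$ coincides with a cone of this family with smaller $n$. In this section, *harmonic* means locally $H^1$ up to the boundary and weakly harmonic with Neumann conditions. Balls are intersected with the cone.

By separation of variables, a harmonic function on a ball centred on $\{y=0\}$ is a sum of homogeneous harmonic functions, orthogonal on each concentric ball (Andrews et al., 2020, Proposition 4.4). Their degrees lie in a discrete subset of $[0,\infty)$. If $p$ is the sum of the terms of $U$ of degree less than $\nu$, orthogonality gives
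$$\|U-p\|_{B_r}\le(r/R)^{\nu+(d+1)/2}\|U\|_{B_R},\qquad r\le R. \tag{2}$$
By difference quotients, $\partial_{z_i}U$ is harmonic whenever $U$ is. A homogeneous harmonic function of least non-integer degree is therefore independent of $z$. For $n\ge2$, that degree is thus $\nu_F$.

Put $\kappa_n(s)=s^\beta$ for $n\le2$ and $\kappa_n=\kappa$ for $n\ge3$.

**Lemma B.1.** *Let $F$ have codimension $n$.*

*(a) Every homogeneous harmonic function on $\Gamma_F$ of degree at most $\ell$ is a polynomial.*

*(b) If $U$ is harmonic on $B_1$ and $0<h\le1$, then*
$$\|\nabla^kU\|_{B_{1/2}}\lesssim\|U\|_{B_1},\qquad\|\nabla^kU\|_{B_{1/2}\cap\{\delta<h\}}\lesssim\kappa_n(h)\|U\|_{B_1}.$$

*Proof.* For $n\le1$ the set $\Sigma$ is empty, and both claims follow by reflection. Let $n\ge2$ and assume the lemma in smaller codimensions. We prove (a) for all faces of codimension $n$, and then (b).

*Proof of (a).* Let $U$ be a counterexample of least degree $\nu\le\ell$. Put $j=\lceil\nu\rceil$ and $\mu=\nu-j\in(-1,0]$. By minimality, each $\partial_{z_i}U$ is a polynomial of degree less than $j$. Hence $w=\nabla^jU$ is independent of $z$, and $w=|y|^\mu W(y/|y|)$.

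Since $j+1\le k$, the induction hypothesis shows that $w$ is locally $H^1$ away from $\{y=0\}$. Apply Lemma A.1 with $w'=w$ and $\eta=\eta_1(|y|)\eta_2(z)$, where $\eta_1,\eta_2$ are nonnegative bumps and $\eta_1$ is supported in $(0,\infty)$. With norms taken on $C_F\cap\mathbb S^{n-1}$, we get
$$\big(\mu^2\|W\|^2+\|\nabla W\|^2\big)\int\eta_1r^{2\mu+n-3}dr+\mu\|W\|^2\int\eta_1'r^{2\mu+n-2}dr=0 .$$
Integrating the last term by parts gives
$$\|\nabla W\|^2=\mu(\mu+n-2)\|W\|^2 .$$

If $\mu=0$, then $W$ is constant. If $\mu<0$ and $n\ge3$, the coefficient is negative, so $W=0$. In both cases $U$ is a polynomial. If $\mu<0$ and $n=2$, then $\nu\ge\nu_F\ge\alpha>\ell$. Each case is a contradiction.

*Proof of (b).* Put $\nu'=\min\{\nu_F,k\}$. By (a), every homogeneous harmonic function of degree less than $\nu'$ is a polynomial annihilated by $\nabla^k$. Fix $|z_0|\le1/2$ and a dyadic $r\le1/8$. By (2), there is a harmonic polynomial $p$ with $\nabla^kp=0$ and
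$$\|U-p\|^2_{B_{3r}(0,z_0)}\lesssim r^{2\nu'+d+1}\|U\|_{B_1}^2 .$$

Let $A=\{r\le|y|\le2r,\ |z-z_0|\le r\}$. After translation and rescaling by $r$, this is a fixed compact subset of $B_3\setminus\{y=0\}$. Cover it by finitely many balls in which the induction hypothesis applies to $U-p$. Scaling back,
$$\|\nabla^kU\|^2_{A\cap\{\delta<h\}}\lesssim r^{2\nu'+d+1-2k}\,\kappa_{n-1}(1\wedge h/r)^2\,\|U\|^2_{B_1}.$$
Here the first bound of (b) is used when $h/r$ is not small.

For each $r$ we need $O(r^{-(d+1-n)})$ points $z_0$. The region $|y|\ge1/4$ is handled directly by the induction hypothesis. With $a=\nu'+n/2-k$, we obtain
$$\|\nabla^kU\|^2_{B_{1/2}\cap\{\delta<h\}}\lesssim\|U\|^2_{B_1}\sum_{r\le1\text{ dyadic}}r^{2a}\kappa_{n-1}(1\wedge h/r)^2 .$$

- If $n=2$, then $\delta=|y|$, so only the terms with $r\lesssim h$ occur. Since $a\ge\beta$, their sum is $O(h^{2\beta})$.
- If $n=3$, then $a\ge a_\star=\min\{\nu_\star+3/2-k,\ 3/2\}$, and $a_\star>1/2$ by (a). We have $\min\{a_\star,\beta\}=\tau$, and $a_\star=\beta$ exactly in a tie. The sum is therefore $O(\kappa(h)^2)$.
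- If $n\ge4$, then (a) gives $a>1>\tau$. Since $\kappa(1\wedge h/r)\le r^{-\tau}\kappa(h)$, the sum is again $O(\kappa(h)^2)$.

This proves the second bound. Taking $h=1$ gives the first. ∎

Part (a) shows that $\nu_F>\ell$, which proves Proposition 3.2. In particular $0<\tau<1$.

**Lemma B.2.** *We have $\mathcal V\subset H^k(\mathcal M)$, and*
$$\langle\nabla^jf,\nabla^jg\rangle=\langle L^jf,g\rangle\qquad(f,g\in\mathcal V,\ j\le k). \tag{3}$$
*If $f\in\mathcal V_\Lambda$ and $h\Lambda\le1$, then*
$$\|\nabla^kf\|_{\{\delta<2h\}}+h\|\chi_h\nabla^{k+1}f\|\lesssim\Lambda^k\kappa(h\Lambda)\|f\| . \tag{4}$$

*Proof.* We first show that, for small $r$ and $x\in\mathcal M$, there are $x'\in\overline{\mathcal M}$ and $r'\asymp r$ such that $B_r(x)\subset B_{r'/2}(x')$ and $\mathcal M$ coincides in $B_{r'}(x')$ with its tangent cone at $x'$.

Let $I(t)$ be the set of facet hyperplanes at distance less than $t$ from $x$. By compactness and the error bound of Hoffman (1952), there is $H=H(\mathcal M)$ such that, for $t$ small uniformly in $x$, these hyperplanes share a point $x'\in\overline{\mathcal M}$ with $|x'-x|\le Ht$. Put $H'=3H+2$. Since $I(t)$ increases with $t$, we have $I(t)=I(H't)$ for some $t=(H')^ir$, with $i$ at most the number of facets. Then $r'=2(H+1)t$ has the required properties.

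We may assume $\Lambda^2\ge\lambda_1$. Take $r=c/\Lambda$ with $c$ small. The functions $U(x,t)=\cosh(t\sqrt L)f(x)$ and $r\partial_tU$ are harmonic on $\mathcal M\times\mathbb R$. For $|t|\lesssim r$, their $L^2(\mathcal M)$ norms are $O(\|f\|)$. Apply Lemma B.1(b) in the balls $B_{r'}(x',0)$ attached to a maximal $r/2$-separated set of points $x\in\mathcal M$. These balls have bounded overlap, so
$$\int_{-r/2}^{r/2}\Big(\|\nabla^kU\|^2_{\{\delta<2h\}}+r^2\|\nabla^k\partial_tU\|^2_{\{\delta<2h\}}\Big)dt\lesssim r\Lambda^{2k}\kappa(h\Lambda)^2\|f\|^2 .$$
The one-dimensional Sobolev inequality at $t=0$ bounds the first term of (4). The same argument with the first bound of Lemma B.1(b) gives $f\in H^k$.

Identity (3) now follows by induction from Lemma A.1 with $\eta=1$. Finally, Lemma A.1 with $\eta=\chi_h^2$ and Young's inequality give
$$\|\chi_h\nabla^{k+1}f\|^2\le2\|\nabla^kf\|\,\|\nabla^kLf\|+4h^{-2}\|\nabla^kf\|^2_{\{\delta<2h\}}.$$
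By (3), the first term on the right is at most $2\Lambda^{2k+2}\|f\|^2$. Since $h\Lambda\le\kappa(h\Lambda)$, this completes (4). ∎

## C One step of the walk

From now on $h=\sqrt\gamma$, $P=P_\gamma$, $Q=Q_\gamma$ and $E=P-Q$.

**The billiard generator.** For almost every $(x,v)\in\mathcal M\times\mathbb S^{d-1}$, the unit-speed billiard path avoids $\Sigma$ and has finitely many reflections in bounded time. The flow preserves the product measure (Cornfeld et al., 1982, Chapter 6). We normalise the measure on the sphere and regard $L^2(\mathcal M)$ as a subspace of $L^2(\mathcal M\times\mathbb S^{d-1})$.

Write $e^{itD}$ for the unitary group of the flow, and $\mu_{f,g}$ for the spectral measures of $D$. Reversing the velocity reverses time and fixes $L^2(\mathcal M)$. Hence
$$\langle Pf,g\rangle=\int m(h\xi)\,d\mu_{f,g}(\xi),\qquad m(s)=\mathbb E\cos(s|Z|). \tag{5}$$
We have $|m(s)|<1$ for $s\neq0$, $m''(0)=-d$, and $m(s)\to0$ at infinity. Therefore $1-m(s)\gtrsim\min\{1,s^2\}$, and $P$ has spectrum in $[-1+c_0,1]$ for some $c_0=c_0(d)\in(0,1)$.

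Let $u$ be even, and let $\eta$ be Lipschitz and zero near $\Sigma$. The function $\eta\,(v\cdot\nabla)^ju$ is unchanged at each reflection, so it is Lipschitz along billiard paths. It thus lies in $\operatorname{Dom}D$, and $iD$ acts on it as $v\cdot\nabla$. The graph of $D$ is weakly closed, so by (1) this remains true for $\eta=1$ if $\nabla^ju\in H^1$. Consequently $\mathcal V\subset\operatorname{Dom}D^k$, and $(iD)^jf=(v\cdot\nabla)^jf$ for $f\in\mathcal V$ and $j\le k$.

**Matching moments.** For $f,g\in\mathcal V$ and $j\le k$,
$$\mathbb E|Z|^{2j}\,\langle D^jf,D^jg\rangle=\int_{\mathcal M}\mathbb E\big[(Z\cdot\nabla)^jf\,(Z\cdot\nabla)^jg\big]=(2j-1)!!\,\langle L^jf,g\rangle . \tag{6}$$
Indeed, each of the $(2j-1)!!$ pairings in Wick's formula contributes $\langle\nabla^a\Delta^bf,\nabla^a\Delta^bg\rangle$ with $a+2b=j$. By (3), this equals $\langle L^jf,g\rangle$.

Let $m_j$ and $e_j$ be the remainders of $m(s)$ and $e^{-s^2/2}$ after subtracting their Taylor polynomials of degree $2j$. Both are $O(\min\{s^{2j},s^{2j+2}\})$. By (6), the polynomial parts cancel in $P-Q$, so for every $j\le k$,
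$$\langle Ef,g\rangle=\int m_j(h\xi)\,d\mu_{f,g}(\xi)-\langle e_j(h\sqrt L)f,g\rangle . \tag{7}$$

**Lemma C.1 (consistency).** *For $f\in\mathcal V_\Lambda$ and $g\in\mathcal V_{\Lambda'}$,*
$$|\langle Ef,g\rangle|\lesssim\varepsilon(h\Lambda)\|f\|\cdot\min\big\{\|g\|,\ \|\gamma Lg\|,\ \varepsilon(h\Lambda')\|g\|\big\}.$$

*Proof.* Let $\omega(s)=|s|^k\min\{1,|s|\}$. We claim that
$$\|\omega(hD)f\|+\|\omega(h\sqrt L)f\|\lesssim\varepsilon(h\Lambda)\|f\| . \tag{8}$$
The second term is at most $\omega(h\Lambda)\|f\|\le\varepsilon(h\Lambda)\|f\|$. If $h\Lambda\ge1$, the first is at most $h^k\|D^kf\|\lesssim(h\Lambda)^k\|f\|$, which suffices. If $h\Lambda\le1$, we split $D^kf$ with $\chi_h$ and get
$$\|\omega(hD)f\|\le h^k\big(\|(1-\chi_h)D^kf\|+h\|D(\chi_hD^kf)\|\big).$$
Then (4) gives (8).

Now use (7) with $j=\lfloor k/2\rfloor$, with $j=\lfloor k/2\rfloor+1$, and with $j=k$. The remainders are respectively $O(\omega(s))$, $O(s^2\omega(s))$ and $O(\omega(s)^2)$. The three bounds follow from the Cauchy–Schwarz inequality, from (8), and from $\|D^2g\|\lesssim\|Lg\|$, which is a case of (6). ∎

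Both $P$ and $Q$ fix constants, so we work on $L^2_0$. Put $M=I-P$ and $M_0=\gamma L/2$. The next proof is a version of the Aubin–Nitsche duality argument.

**Lemma C.2 (stability).** *The operator $M$ is invertible on $L_0^2$, and $\|M^{-1}-M_0^{-1}\|\lesssim1$ uniformly in $\gamma$.*

*Proof.* Let $W=M_0-M$. By (5) and (6), $\langle Wf,g\rangle=\int m_1(h\xi)\,d\mu_{f,g}$ for $f,g\in\mathcal V$. We have $|m_1(s)|\lesssim s^4$ and $|m_1(s)|\lesssim s^2\sqrt{1-m(s)}$. Hence
$$|\langle Wf,g\rangle|\lesssim\|M_0f\|\,\|M_0g\|,\qquad|\langle Wf,g\rangle|\lesssim\|M_0f\|\,\|M^{1/2}g\| .$$
By density, these extend to $f\in\operatorname{Dom}L$, with $g\in\operatorname{Dom}L$ in the first and $g\in L_0^2$ in the second.

For $t>0$ let $R=(M+t)^{-1}$, $R_0=(M_0+t)^{-1}$ and $S=WR_0$. The two bounds give $\|R_0S\|\lesssim1$ and $\|R^{1/2}S\|\lesssim1$. The resolvent identity and its adjoint read $R-R_0=RS=S^*R$. Therefore
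$$R-R_0=R_0S+S^*RS$$
is bounded uniformly in $t$ and $\gamma$. Since $M_0$ is invertible on $L_0^2$, letting $t\to0$ proves the lemma. ∎

## D Upper bounds

Let $K=M^{-1}E$ and $E_N=P^N-Q^N$. Lemmas C.1 and C.2 give
$$\|Kf\|\lesssim\|Ef\|+\|M_0^{-1}Ef\|\lesssim\varepsilon(h\Lambda)\|f\|\qquad(f\in\mathcal V_\Lambda). \tag{9}$$
Moreover $\|K\|\lesssim1$, because $K=M^{-1}(I-Q)-I$ and $\|M_0^{-1}(I-Q)\|\le1$.

For $j\ge1$, split the spectrum of $\sqrt{j\gamma L}$ into $[0,1]$ and the intervals $(2^{i-1},2^i]$, $i\ge1$. On the $i$th piece, $K$ has norm $O(2^{i\sigma}\varepsilon(j^{-1/2}))$, $Q^j$ has norm $O(e^{-4^i/8})$, and $I-Q$ has norm at most $4^i/j$. Summing over the pieces,
$$\|KQ^j\|+j\|KQ^j(I-Q)\|\lesssim\varepsilon(j^{-1/2}). \tag{10}$$
Telescoping and then summing by parts, we have
$$E_N=\sum_{j=0}^{N-1}P^{N-1-j}(I-P)KQ^j=KQ^N-P^NK+\sum_{j=0}^{N-1}P^{N-1-j}KQ^j(I-Q). \tag{11}$$

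**Proof of Theorem 3.1(a).** The location of the spectrum of $P$ gives $\|P^j(I-P)\|\lesssim1/(j+1)$. Choose $b\in(1,\sigma/2)$. The first form in (11) yields
$$\|E_N\|\lesssim\sum_{j<N}(N-j)^{-1}(j+1)^{-b}\lesssim N^{-1}.$$
The second form and (10) yield $\|E_NQ^{N'}\|\lesssim\varepsilon(N'^{-1/2})$ for all $N,N'\ge1$. By self-adjointness, the same bound holds for $Q^{N'}E_N$.

Now apply the identity
$$E_{N_1+N_2}=E_{N_1}E_{N_2}+E_{N_1}Q^{N_2}+Q^{N_1}E_{N_2}$$
with $|N_1-N_2|\le1$. It shows that a bound $\|E_N\|\lesssim N^{-a}+\varepsilon(N^{-1/2})$ for all $N$ implies the same bound with $2a$ in place of $a$. Starting from $a=1$, finitely many repetitions give $\|E_N\|\lesssim\varepsilon(N^{-1/2})$. ∎

**Proof of the upper bound in Theorem 3.1(c).** The Kullback–Leibler divergence is at most the $\chi^2$ divergence, hence at most $\|E_N\|^2\|p_0\|^2/\inf Q_Tp_0$. The kernel of $Q_T$ is bounded below, so (a) applies. ∎

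**Proof of Proposition 3.3.** Put $q_i=e^{-\gamma\lambda_i/2}$ and $\varepsilon_i=\varepsilon(h\sqrt{\lambda_i})\lesssim\lambda_i^{\sigma/2}\varepsilon(h)$. By (9) and the second form in (11), $\|E_ju_i\|\lesssim\varepsilon_i$ for all $j$. Telescoping gives
$$\langle E_Nu_i,u_{i'}\rangle=\sum_{j<N}q_i^j\big\langle Eu_i,\ q_{i'}^{N-1-j}u_{i'}+E_{N-1-j}u_{i'}\big\rangle .$$
By Lemma C.1, this is $O(\varepsilon_i\varepsilon_{i'}/(1-q_i))$, and $1-q_i\gtrsim\gamma$. By Weyl's law, the coefficients $c_i$ of any element of $\mathcal D$ satisfy $\sum_i|c_i|\lambda_i^a<\infty$ for all $a$. Summing over $i$ and $i'$ gives the bound $C\varepsilon(h)^2/\gamma$. ∎

## E Lower bounds

Choose a face $F$ of codimension $n\in\{2,3\}$ with $\sigma=\nu+n/2$, where $\nu=\nu_F$. Let $\Phi\ne0$ be a Neumann harmonic function on $C_F$, homogeneous of degree $\nu$. Neumann eigenfunctions on Lipschitz domains are bounded, so $|\Phi(y)|\lesssim|y|^\nu$. Write $\widehat P_\gamma$ for the transition operator of the walk on $C_F$, and put $G=\widehat P_1\Phi-\Phi$. By scaling,
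$$\widehat P_\gamma\Phi(y)-\Phi(y)=h^\nu G(y/h). \tag{12}$$

**Lemma E.1.** *The function $G$ does not vanish almost everywhere.*

*Proof.* We use an analogue of Appell's transformation. Let $\Psi(y,y')=\mathrm{Step}(y,y'-y)$ in $C_F$. Unfolding the path turns it into the segment $[y,y']$, which crosses a sequence of reflected copies of $C_F$. All these copies have apex $0$, so the sequence depends only on the radial projection of the segment. Hence $|\Psi(y,y')|=|y'|$ and $\Psi(ty,y')=\Psi(y,y')$ for $t>0$.

Let $f_0=e^{-|y|^2/2}\Phi$. Using these two facts and completing the square in $y'$, we get
$$\widehat P_\gamma f_0(y)=(1+\gamma)^{-n/2}e^{-|y|^2/(2+2\gamma)}\big(\widehat P_{\gamma/(1+\gamma)}\Phi\big)\big(y/(1+\gamma)\big).$$
Suppose that $G=0$. By (12), the last factor equals $(1+\gamma)^{-\nu}\Phi(y)$. Integrating in polar coordinates gives
$$\langle\widehat P_{h^2}f_0,f_0\rangle=c\,(2+h^2)^{-\sigma}.$$

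By (5) on $C_F$, the left side is, as a function of $h$, the Fourier transform of a finite measure. Up to normalisation, this measure is the symmetrised law of $|Z|\xi$, where $\xi$ is independent of $Z$ with law proportional to $\mu_{f_0,f_0}$. The transform is smooth at $0$, so all moments are finite. Thus $f_0\in\operatorname{Dom}D^j$ for every $j$.

Testing against functions supported in the interior shows that $(iD)^jf_0=(v\cdot\nabla)^jf_0$. Hence $\nabla^jf_0\in L^2$ for every $j$, and so $\nabla^j\Phi$ is square integrable near $0$. It is homogeneous of degree $\nu-j$, so it vanishes for large $j$. Then $\Phi$ is a polynomial, which contradicts $\nu\notin\mathbb N$. ∎

**Lemma E.2.** *There is $f\in\mathcal D$ such that $\|Ef\|\gtrsim h^\sigma$ for all small $h$.*

*Proof.* Use coordinates $x=(y,z)$ centred at a relative interior point of $F$, and choose $r_0$ so that $\mathcal M$ coincides with $C_F\times\mathbb R^{d-n}$ in $B_{3r_0}$. Let $f=\zeta(|x|^2)\Phi(y)$, where the smooth cutoff equals $1$ on $B_{2r_0}$ and is supported in $B_{3r_0}$. A radial cutoff preserves the Neumann condition, and
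$$\Delta f=\big(4|x|^2\zeta''+(2d+4\nu)\zeta'\big)\Phi$$
is again a radial multiple of $\Phi$. Hence $f\in\mathcal D$, and $Lf=0$ on $B_{2r_0}$.

The Davies–Gaffney estimate gives $\|Q_tLf\|_{B_{r_0}}\le e^{-r_0^2/(2t)}\|Lf\|$. Integrating in $t$, we get $\|Qf-f\|_{B_{r_0}}=O(e^{-c/\gamma})$.

A step from $B_{r_0}$ stays in $B_{2r_0}$ unless $h|Z|\ge r_0$, and its $y$ component is then a billiard path in $C_F$. By (12),
$$Pf-f=h^\nu G(y/h)+O(e^{-c/\gamma})\quad\text{on }B_{r_0}.$$
By Lemma E.1, we can choose $R$ with $\|G\|_{B_R}>0$. Integrating over $\{|y|<Rh,\ |z|<r_0/2\}$ gives $\|Ef\|\gtrsim h^{\nu+n/2}=h^\sigma$. ∎

**Proof of Theorem 3.1(b).** Let $\gamma=T/N$, and let $c_i=\langle f,u_i\rangle$ for the function $f$ of Lemma E.2. Lemma C.1 and the rapid decay of $c_i$ give, for any $A\ge\lambda_1$,
$$h^\sigma\lesssim\sum_i|c_i|\,\|Eu_i\|\lesssim\max_{\lambda_i\le A}\|Eu_i\|+A^{-1}\varepsilon(h).$$
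Take $A=C_1\varepsilon(h)h^{-\sigma}$ with $C_1$ large. This is a constant if there is no tie, and is $O(\sqrt{\log N})$ otherwise. Then some $u=u_i$ with $\lambda_i\le A$ satisfies
$$\|(P-q)u\|\gtrsim h^\sigma,\qquad q=e^{-\gamma\lambda_i/2}.$$

It remains to show that iteration cannot cancel this error. For $s\in[0,1]$ we have $|s^N-q^N|\ge q^N|s-q|$. For $s\in[-1+c_0,0]$ and large $N$,
$$|s^N-q^N|\ge q^N-(1-c_0)^N\ge q^N|s-q|/4,$$
because $q^N\ge e^{-TA/2}$. The spectral theorem for $P$ now gives
$$\|E_Nu\|=\|(P^N-q^N)u\|\ge\tfrac14e^{-TA/2}\|(P-q)u\|\gtrsim e^{-TA/2}(T/N)^{\sigma/2}. \tag{13}$$
This proves (b), including its version for a tie. ∎

**Proof of the lower bound in Theorem 3.1(c).** Take $u$ as above and
$$p_0=\frac1{|\mathcal M|}\Big(1+\frac{u}{2\|u\|_\infty}\Big).$$
The densities $p_0$, $P^Np_0$ and $Q_Tp_0$ all lie between $1/(2|\mathcal M|)$ and $3/(2|\mathcal M|)$. For such densities, the Kullback–Leibler divergence is comparable to the squared $L^2$ distance. Hence
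$$\mathrm{KL}(P^Np_0\,|\,Q_Tp_0)\gtrsim\|E_Nu\|^2/\|u\|_\infty^2 .$$
Since $Q_1$ has a bounded kernel, $\|u\|_\infty\lesssim e^{A/2}$. The claim follows from (13). ∎
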